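\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\sfm}{\mathsf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fh}{\mathfrak{h}}
\title{\bf A Riccati criterion for the robustness of overlapping information in linear-quadratic Stackelberg stochastic differential games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad In a game with overlapping information, several players observe exactly the same Brownian motion. We determine when this idealization is stable. We consider open-loop linear-quadratic (LQ) Stackelberg stochastic differential games with any number of leaders and followers, deterministic piecewise continuous coefficients, nonnegative state weights and uniformly positive control weights. The diffusion may depend on the state and the controls. Such a game stays well posed, with a uniform bound, under all small time-independent changes of the observed linear combinations of the noise if and only if an explicit compact family of finite systems of matrix Riccati equations is solvable. If the leaders keep one common observation and the followers another, the changes may depend on time, and the family has a single parameter. Well-posedness under exactly overlapping information is strictly weaker. We give a scalar game with two leaders and two followers which has a unique equilibrium under every overlapping pattern. From a nonzero initial state, it has none once the followers see the shared Brownian motion through an arbitrarily weak noise of varying intensity.

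\vspace{2mm}

\noindent{\bf Keywords:}\quad Stackelberg stochastic differential game, overlapping information, almost common information, Stackelberg-Nash equilibrium, Riccati equation, Wiener chaos

\section{Introduction}

In a Stackelberg game the leaders commit to their strategies, and the followers reply. The players seldom know the same things. A tractable way to model this is to let each of them observe some of the Brownian motions which drive the state. For example, Si and Shi \cite{SS} study two followers who observe $(W_1,W_3)$ and two leaders who observe $(W_2,W_3)$. All four players then see precisely the same path of $W_3$, and the two leaders have identical information. In practice, two officers reading reports from the same front, or two firms surveying the same market, receive signals which are only nearly equal. One would like to know whether the conclusions of the model survive this.

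The open-loop theory of LQ games is closely tied to Riccati equations. For deterministic Nash games, Eisele \cite{Eisele} showed that existence and uniqueness can fail, and Engwerda \cite{Engwerda} related solvability to coupled Riccati equations. For one controller with multiplicative noise, Sun et al.\ \cite{SLY} proved that uniform convexity of the cost is equivalent to strongly regular solvability of the Riccati equation. Yong \cite{Yong} obtained feedback forms for stochastic leader-follower games by enlarging the state with the leader's multiplier.

Asymmetric Brownian information was studied by Chang and Xiao \cite{CX} for Nash games and by Shi et al.\ \cite{SWX16} for Stackelberg games. Shi et al.\ \cite{SWX20} treated overlapping information with one leader and one follower. Si and Shi \cite{SS} passed to two of each. They left open the solvability of their Riccati system and the treatment of more general information. The feedback forms in \cite{SWX20,SS} rely on the fact that the players' conditional expectations commute. An arbitrarily small observation error can destroy this property.

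Game theory gives reasons for caution. Almost common knowledge can differ sharply from common knowledge, as Rubinstein \cite{Rubinstein} and Carlsson and van Damme \cite{CvD} showed. Robustness to incomplete information in static games was studied by Kajii and Morris \cite{KM} and Einy et al.\ \cite{EHL}. Lambert et al.\ \cite{LMO} proved generic existence and uniqueness for static quadratic games with finite information structures. Ui \cite{Ui} gave a monotonicity condition which is sufficient for all information structures, and Miyashita and Ui \cite{MU} obtained a converse for undirected interactions. We know of no necessary and sufficient condition for stability near a given overlapping pattern in a stochastic differential game.

This paper gives such a condition, under Assumption \ref{A} below. Theorem \ref{main} covers every overlapping pattern and all small time-independent changes of the observations. The game is uniformly well posed near the pattern exactly when a compact family of Riccati systems is solvable. Theorem \ref{two} concerns the grouping used in \cite{SS}. It allows time-dependent changes, and its family has one parameter $\theta\in[0,1]$. The unperturbed game tests only $\theta=1$. Theorem \ref{ex} shows that the other values matter in the scalar model of \cite{SS} itself, where the equilibrium can disappear for every sufficiently small positive noise level.

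The reason for the extra equations is as follows. If two Gaussian signals have correlation $\rho$, their normalized Hermite polynomials of order $n$ have correlation $\rho^n$. When $\rho$ is close to but below $1$, these numbers nearly fill $[0,1]$. So the change of information is not small in operator norm, and multiplicative noise excites every order $n$. We handle this by two localizations. The first, in the order of the Wiener chaos, confines the observation error to the past. The second, in Fock space, identifies what many small errors can add up to. Both use the localization method of spectral theory \cite{Simon} and the idea of limit operators \cite{LS,FH}. The second also uses the fact, familiar in quantum optics \cite{Paris}, that a small rotation acts far from the origin as a translation.

Section 2 describes the game and defines robustness. Section 3 reduces the problems of the followers and of the leaders to a common form and states the results. Section 4 concludes. The proofs are in the Appendix.

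\section{Problem formulation}

Let $W=(W_1,\dots,W_D)$ be a standard Brownian motion on $[0,T]$, with augmented filtration $\{\mathcal F_t\}$. Fix $1\le d\le D$. The first $d$ components drive the state, and the others may serve as observation noise. We write $L^2_{\mathcal F}(\tau,T)$ for the square integrable progressively measurable processes on $[\tau,T]$, and $\|\cdot\|$ for $L^2$ norms and the associated operator norms.

There are $N$ players, including at least one follower and one leader. The indices $f,g$ run over the followers, $l$ over the leaders, and $j,k$ over all players. The {\it data} are an initial time $\tau\in[0,T)$, an initial state $\xi\in L^2(\mathcal F_\tau)$ and processes $r_j\in L^2_{\mathcal F}(\tau,T)$. The state and the controls take values in Euclidean spaces of any dimension, and
\begin{equation}\label{state}
dx=\Big[A_0x+\sum_jB_{0j}u_j\Big]dt+\sum_{i=1}^d\Big[A_ix+\sum_jB_{ij}u_j\Big]dW_i,\qquad x(\tau)=\xi .
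\end{equation}
Player $j$ minimizes
\begin{equation}\label{cost}
J_j=\frac12\E\bigg\{\int_\tau^T\big[\langle Q_jx,x\rangle+\langle R_ju_j,u_j\rangle+2\langle r_j,u_j\rangle\big]dt+\langle G_jx(T),x(T)\rangle\bigg\}.
\end{equation}

\begin{assumption}\label{A}
The matrices $A_i,B_{ij},Q_j,R_j,G_j$ are deterministic. The first four are piecewise continuous in $t$, with finite one-sided limits. The weights are symmetric, with $Q_j\ge0$, $G_j\ge0$ and $R_j\ge c_0I$ for some $c_0>0$.
\end{assumption}

This assumption holds throughout. An {\it observation system} is a tuple $\bE=(E_1(\cdot),\dots,E_N(\cdot))$ of Borel functions on $[0,T]$ whose values are orthogonal projections of $\mathbb R^D$. The information of player $j$ is the completion of
$$
\mathcal G^j_t=\sigma\Big\{\int_0^sE_j\,dW;\ 0\le s\le t\Big\}.
$$
The admissible set $\mathcal U_j$ consists of the $\mathcal G^j_t$-adapted controls in $L^2_{\mathcal F}(\tau,T)$. In particular, players remember what they observed before $\tau$.

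An {\it overlapping pattern} is a family of sets $I_j\subset\{1,\dots,d\}$. Its observation system $\bE^0$ consists of the coordinate projections onto these sets, so player $j$ observes $W_i$ for $i\in I_j$. The pattern of \cite{SS} has $d=3$, $I_1=I_2=\{1,3\}$ and $I_3=I_4=\{2,3\}$. The size of an observation error is
$$
\delta(\bE):=\max_j\sup_t\|E_j(t)-E_j^0\| .
$$
For instance, if a player observes $W_3+\varepsilon W_4$ in place of $W_3$, then $\delta(\bE)\le|\varepsilon|$.

Given the leaders' controls $u_L=(u_l)$, the followers choose a Nash equilibrium $u_F=(u_f)$. Suppose that it is always unique, and substitute it into the leaders' costs. A Nash equilibrium of the resulting game among the leaders, together with the followers' reply, is an {\it open-loop Stackelberg-Nash equilibrium}.

\begin{definition}\label{def}
The game is {\it well posed under $\bE$ with constant $\kappa$} if the following hold for all data $(\tau,\xi,r)$.

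(i) For every $u_L$ the followers have a unique Nash equilibrium, and $\|u_F\|\le\kappa(\|\xi\|+\|r\|+\|u_L\|)$.

(ii) There is a unique Stackelberg-Nash equilibrium, and it satisfies $\|u_L\|\le\kappa(\|\xi\|+\|r\|)$.

\noindent The game is {\it robust} in a class of observation systems if there are $\delta_0,\kappa>0$ such that it is well posed with constant $\kappa$ under every $\bE$ in the class with $\delta(\bE)\le\delta_0$.
\end{definition}

\section{Main result}

Fix $\bE$ and $\tau$, and let $\Pi_j$ be the orthogonal projection given by $(\Pi_j\phi)(t)=\E[\phi(t)|\mathcal G^j_t]$. We identify a state process with the pair $(x(\cdot),x(T))$, and let $\mathcal Q_j$ be multiplication by $(Q_j,G_j)$. The solution of (\ref{state}) is $x=x^\circ+\sum_jL_ju_j$, where $x^\circ$ is the uncontrolled state and $L_j$ is a bounded operator on $L^2_{\mathcal F}(\tau,T)$.

\subsection{Problem of the followers}

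Each cost is strictly convex in the player's own control. Hence $u_F$ is a Nash equilibrium if and only if
\begin{equation}\label{fol}
R_fu_f+\Pi_fL_f^*\mathcal Q_fx=-\Pi_fr_f\qquad\text{for all }f .
\end{equation}
The part of the left side which is linear in the controls is $Fu_F+\sum_lF_lu_l$, where
$$
(Fu_F)_f=R_fu_f+\sum_g\Pi_fL_f^*\mathcal Q_fL_gu_g,\qquad (F_lu_l)_f=\Pi_fL_f^*\mathcal Q_fL_lu_l .
$$
These operators act between the spaces of admissible controls. We call (\ref{fol}), with $u_L$ given, the {\it followers' system}.

\subsection{Problem of the leaders}

Suppose that $F$ is invertible. After the followers' reply, leader $l$ acts on the state through $\tilde L_l=L_l-\sum_fL_f(F^{-1}F_l)_f$, defined on $\mathcal U_l$. By convexity again, the leaders are in equilibrium if and only if
\begin{equation}\label{lead}
R_lu_l+\tilde L_l^*\mathcal Q_lx=-\Pi_lr_l\qquad\text{for all }l .
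\end{equation}
Let $Hu_L$ be the linear part of the left side. To remove $F^{-1}$, we enlarge the state, as in \cite{Yong,SS}. Put $(v_{lf})_f=-(F^*)^{-1}(\Pi_fL_f^*\mathcal Q_lx)_f$ and $y_{lf}=L_fv_{lf}$. The definition of $v$ and equation (\ref{lead}) become
\begin{equation}\label{ext}
\left\{\begin{aligned}
&R_fv_{lf}+\Pi_fL_f^*\Big(\mathcal Q_lx+\sum_g\mathcal Q_gy_{lg}\Big)=0,\\
&R_lu_l+\Pi_lL_l^*\Big(\mathcal Q_lx+\sum_g\mathcal Q_gy_{lg}\Big)=-\Pi_lr_l .
\end{aligned}\right.
\end{equation}
We call (\ref{fol}) and (\ref{ext}) together the {\it leaders' system}.

The linear parts of both systems have the form
\begin{equation}\label{M}
M^\tau_{\bE}=\mathbf R+\big(\Pi_j\mathcal K_{jk}\Pi_k\big)_{j,k},
\end{equation}
acting on $z=(z_1,\dots,z_N)\in L^2_{\mathcal F}(\tau,T)$. Here $\mathbf R$ multiplies each component of $z_j$ by $R_j$. The operator $\mathcal K=(\mathcal K_{jk})$ does not depend on the information and is defined by
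\begin{equation}\label{K}
\langle\mathcal Kz,\tilde z\rangle=\E\bigg\{\int_\tau^T\langle\mathbf QX,\tilde X\rangle dt+\langle\mathbf GX(T),\tilde X(T)\rangle\bigg\}.
\end{equation}
In this formula $X$ solves (\ref{state}) with $\xi=0$ and with $\mathbf B_{ij}z_j$ in place of $B_{ij}u_j$. The process $\tilde X$ does the same with $\mathbf C_{ij}\tilde z_j$. Both are stacks of state vectors, on which $A_i$ acts slot by slot. The matrices are as follows, with zeros in all slots not mentioned.
\begin{itemize}
\item {\it Followers' system.} Here $z_f=u_f$, the $z_l$ are absent, $X=x$, and $\tilde X$ has one slot for each follower. We have $\mathbf B_{if}=B_{if}$, the vector $\mathbf C_{if}u_f$ has $B_{if}u_f$ in slot $f$, and $(\mathbf QX)_f=Q_fx$.
\item {\it Leaders' system.} Here $z_l=u_l$, $z_f=(u_f,(v_{lf})_l)$, $X=(x,(y_{lf}))$, and $\tilde X$ has one slot for each player. The matrix $\mathbf B_{ij}$ puts $B_{ij}u_j$ in slot $x$, and $\mathbf C_{ij}$ puts it in slot $j$. In addition, $\mathbf B_{if}$ puts $B_{if}v_{lf}$ in slot $y_{lf}$, and $\mathbf C_{if}$ puts it in slot $l$. Finally, $(\mathbf QX)_f=Q_fx$ and $(\mathbf QX)_l=Q_lx+\sum_gQ_gy_{lg}$.
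\end{itemize}
In both cases $\mathbf G$ is built from the $G_j$ in the same way as $\mathbf Q$ from the $Q_j$.

For a bounded operator $M$, let $\nu(M)=\|M^{-1}\|^{-1}$ if $M$ is invertible, and $\nu(M)=0$ otherwise. Put $\mu(\bE)=\inf_\tau\nu(M^\tau_{\bE})$.

\begin{lemma}\label{L1}
The game is well posed with a common constant under all members of a family of observation systems if and only if, for both systems, $\mu(\bE)$ is bounded away from zero on that family.
\end{lemma}

\subsection{The Riccati criterion}

A {\it configuration} is a tuple $\bp=(p_1,\dots,p_N)$ of orthogonal projections on a complex Hilbert space $K$. One may think of $K$ as a space of random variables determined before the game starts, and of $p_j$ as the conditional expectation of player $j$. For a set $S$ of indices, put $\bp^S=(\one_{S\subset I_j}\,p_j)_j$. Tensor products of configurations are taken player by player. Real spaces are complexified when needed.

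Let $\dim K<\infty$. For $S\subset\{1,\dots,d\}$ and $0\le i\le d$, define the block rows
$$
\mathsf B_i^S=\big(p_j^S\otimes\mathbf B_{ij}\big)_j,\qquad \mathsf C_i^S=\big(p_j^S\otimes\mathbf C_{ij}\big)_j .
$$
We identify $A_i,\mathbf Q,\mathbf G,\mathbf R$ with their tensor products with $I_K$. The {\it Riccati system of $\bp$} has one unknown matrix $P_S$ for each $S\subset\{1,\dots,d\}$:
\begin{equation}\label{Ric}
\left\{\begin{aligned}
&\dot P_S+P_SA_0+A_0^\top P_S+\sum_{i=1}^dA_i^\top P_{S\cup\{i\}}A_i+\mathbf Q-\Xi_S\Sigma_S^{-1}\Psi_S=0,\qquad P_S(T)=\mathbf G,\\
&\Sigma_S:=\mathbf R+\sum_{i=1}^d(\mathsf C_i^S)^*P_{S\cup\{i\}}\mathsf B_i^S,\qquad
\Xi_S:=P_S\mathsf B_0^S+\sum_{i=1}^dA_i^\top P_{S\cup\{i\}}\mathsf B_i^S,\\
&\Psi_S:=(\mathsf C_0^S)^*P_S+\sum_{i=1}^d(\mathsf C_i^S)^*P_{S\cup\{i\}}A_i .
\end{aligned}\right.
\end{equation}
It is {\it solvable on $[\sigma,T]$} if it has a Lipschitz solution there for which all $\Sigma_S^{-1}$ are essentially bounded. When no interval is named, we mean $[0,T]$. Each $\bp$ has two Riccati systems, one for the followers and one for the leaders.

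The configurations which small errors can produce are built as follows.
\begin{enumerate}
\item Choose $S\subset\{1,\dots,d\}$ and a real-linear subspace of $\mathbb C^D$ of real dimension at most $|S|$. Choose vectors $a_{ij}$ in this subspace, for $1\le i\le D$ and $1\le j\le N$.
\item Choose unit vectors $\lambda_{ij}\in\mathbb C^N$ such that
$$
\langle\lambda_{ij},\lambda_{ik}\rangle=\exp\big(\langle a_{ij},a_{ik}\rangle-\tfrac12|a_{ij}|^2-\tfrac12|a_{ik}|^2\big).
$$
They exist because, for each $i$, the right side is a positive semidefinite matrix.
\item On $K=(\mathbb C^N)^{\otimes D}$, put
\begin{equation}\label{fam}
p_j=\one_{S\subset I_j}\bigotimes_{i=1}^Dp_{ij},\qquad
p_{ij}=\begin{cases}I,&i\in I_j,\\ \lambda_{ij}\lambda_{ij}^*,&i\notin I_j .\end{cases}
\end{equation}
\end{enumerate}
Let $\mathfrak P$ be the closure of the set of these configurations. It is compact, and it does not depend on the coefficients of the game. Our main result is the following.

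\begin{thm}\label{main}
Let Assumption \ref{A} hold, and fix any overlapping pattern. The game is robust in the class of time-independent observation systems if and only if both Riccati systems (\ref{Ric}) are solvable for every $\bp\in\mathfrak P$.

In that case, let $u^{\bE}$ be the equilibrium for $\tau=0$, $\xi=x_0$ and $r=0$. There is a constant $C$ such that, for all $\bE$ in the class with $\delta(\bE)$ small enough,
\begin{equation}\label{rate}
\|u^{\bE}-u^{\bE^0}\|\le C\delta(\bE)|x_0| .
\end{equation}
\end{thm}

Call an observation system {\it grouped} if all followers have the same $E_j(\cdot)$ and all leaders have the same $E_j(\cdot)$. It may depend on time. For $\theta\in[0,1]$, let $\bp_\theta$ be the configuration on $\mathbb C^2$ in which every leader projects onto $(1,0)$ and every follower projects onto $(\theta,\sqrt{1-\theta^2})$.

\begin{thm}\label{two}
Let Assumption \ref{A} hold and let $D>d$. Suppose that all followers have the same set $I_F$, all leaders have the same set $I_L$, and $I_F\cap I_L\ne\emptyset$. The game is robust in the class of grouped observation systems if and only if both Riccati systems of $\bp_\theta$ are solvable for every $\theta\in[0,1]$. In that case (\ref{rate}) holds in this class.

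If one of these Riccati systems is not solvable on $[\tau,T]$ for some $\tau>0$, then there are grouped $\bE$ with arbitrarily small $\delta(\bE)$ under which the game is not well posed with any constant.
\end{thm}

The proofs rest on three lemmas, each valid for either system. Let $\mathcal H^\sigma$ be the space of processes in $L^2_{\mathcal F}(\sigma,T)$ which are adapted to the increments of $W$ after $\sigma$. For any configuration $\bp$ on $K$, define on $K\otimes\mathcal H^\sigma$
\begin{equation}\label{Mp}
M^\sigma[\bp,\bE]=I\otimes\mathbf R+\big(p_jp_k\otimes\Pi_j\mathcal K_{jk}\Pi_k\big)_{j,k},\qquad M^\sigma[\bp]=M^\sigma[\bp,\bE^0].
\end{equation}
Put
$$
\sfm(\bp)=\inf\big\{\nu(M^\sigma[\bp^S]):\ \sigma\in[0,T),\ S\subset\{1,\dots,d\}\big\}.
$$
Thus $M^\sigma[\bp]$ describes a game whose initial information is $\bp$ and whose later observations are exact.

\begin{lemma}\label{L2}
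If $\dim K<\infty$, then $\sfm(\bp)>0$ if and only if the Riccati system of $\bp$ is solvable.
\end{lemma}

\begin{lemma}\label{L3}
There is $C$ such that every observation system satisfies
$$
\mu(\bE)\ge\inf_{n\ge0}\ \inf_{t_1,\dots,t_n}\sfm\big(\bE(t_1)\otimes\cdots\otimes\bE(t_n)\big)-C\delta(\bE)^{1/2}.
$$
\end{lemma}

\begin{lemma}\label{L4}
There is $C$ such that, for every time-independent $\bE$ with $\delta(\bE)\le1/(2N)$ and every $n\ge0$,
$$
\sfm(\bE^{\otimes n})\ge\min\Big\{c_0,\ \inf_{\bp\in\mathfrak P}\sfm(\bp)\Big\}-C\delta(\bE)^{1/3}.
$$
\end{lemma}

\begin{Remark}
With one leader and one follower, $F$ and $H$ are self-adjoint and at least $c_0I$ under every $\bE$. Such a game is always robust. Fragility therefore requires at least two players on one level.
\end{Remark}

\begin{Remark}
For the game of \cite{SS}, the leaders' unknowns in (\ref{Ric}) are $4\times5$ matrices when $K=\mathbb C$, as in that paper, and $8\times10$ matrices for $\bp_\theta$. Our equations are derived independently and are not identical to those of \cite{SS}. In particular, our equations for the followers depend on which Brownian motions they observe.
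\end{Remark}

\subsection{A fragile game with two leaders and two followers}

Let $d=3$, $D=4$ and $T=6$. Players $1,2$ follow and players $3,4$ lead. Consider the scalar game
\begin{equation}\label{exgame}
\left\{\begin{aligned}
dx&=\big[\one_{[1,2]}(u_1+u_2)+\one_{[3,4]}u_3+\one_{[5,6]}u_4\big]dt+\one_{[0,1]}x\,dW_3,\qquad x(0)=x_0,\\
J_f&=\frac12\E\Big\{\int_0^62u_f^2dt+8\int_4^5x^2dt+x(6)^2\Big\},\qquad f=1,2,\\
J_3&=\frac12\E\Big\{\int_0^6u_3^2dt+x(6)^2\Big\},\qquad
J_4=\frac12\E\Big\{\int_0^6u_4^2dt+100\int_2^3x^2dt\Big\}.
\end{aligned}\right.
\end{equation}
It has exactly the form studied in \cite{SS}.

\begin{thm}\label{ex}
(a) The game with the coefficients of (\ref{exgame}) is well posed under every overlapping pattern.

(b) Let $x_0\ne0$, and let $\gamma\ge0$ be a Lipschitz function. Suppose that the leaders observe $(W_2,W_3)$ and the followers observe
$$
W_1(t)\quad\text{and}\quad W_3(t)+\varepsilon\int_0^t\gamma(s)\,dW_4(s).
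$$
If $\gamma$ is not constant on $[0,1]$, then (\ref{exgame}) has no Stackelberg-Nash equilibrium for any sufficiently small $\varepsilon>0$. If $\gamma(t)=t$, it has none for any $\varepsilon>0$. If $\gamma\equiv1$, it has none along a sequence $\varepsilon_n\downarrow0$.
\end{thm}

The followers have a unique reply in this example for every $\varepsilon$, and each leader has a unique best response to the other. What fails is the existence of a fixed point between the two leaders.

\section{Conclusion}

We have characterized the LQ Stackelberg games which stay uniformly well posed near an overlapping pattern, for time-independent errors and for grouped time-dependent errors. The criterion consists of ordinary matrix Riccati equations, although the perturbed conditional expectations need not commute. When it holds, the equilibrium from a deterministic initial state moves by at most a constant times the error. The criterion can fail in a game which is well posed under every overlapping pattern, and the equilibrium can then cease to exist.

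Our results concern exact equilibria and exogenous observations. For time-dependent errors which are not grouped, Lemma \ref{L3} still applies, but we have not identified the limiting configurations. Random coefficients and noisy observations of the state itself also remain to be studied.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Below, $C$ denotes constants which do not depend on the initial time or on $\bE$. We write $\delta=\delta(\bE)$, and $\Pi_j^0$ for the projections associated with $\bE^0$.

\medskip
\noindent{\it Preliminaries.} The number $\nu(M)$ is the largest $c$ such that $\|Mz\|\ge c\|z\|$ and $\|M^*z\|\ge c\|z\|$ for all $z$. The adjoints of (\ref{M}) and (\ref{Mp}) have the same form as these operators, with $\mathbf B,\mathbf C$ interchanged and $\mathbf Q,\mathbf G$ transposed. We shall use four facts.
\begin{enumerate}
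\item[(F1)] Passing to a direct summand of a configuration does not decrease $\nu(M^\sigma[\cdot,\bE])$ or $\sfm$. A lower bound which holds for every term holds for a direct sum or direct integral. Also, $\sfm(0)\ge c_0$.
\item[(F2)] If $V$ is an isometry with $\|Vp_j-q_jV\|\le\eta$ for all $j$, then $\sfm(\bp)\ge\sfm(\bq)-C\eta$. Indeed, $V\otimes I$ intertwines the operators (\ref{Mp}), and their adjoints, up to $C\eta$. In particular, $\sfm$ is norm continuous.
\item[(F3)] If $M_\varepsilon\to M$ and $M_\varepsilon^*\to M^*$ strongly, then $\nu(M)\ge\limsup\nu(M_\varepsilon)$.
\item[(F4)] We have $\nu(M^0[\bp])\ge\inf_{\sigma>0}\nu(M^\sigma[\bp])$. Indeed, $M^\sigma[\bp]$ is the compression of $M^0[\bp]$ to $K\otimes\mathcal H^\sigma$, where processes are extended by zero, and the union of these subspaces is dense.
\end{enumerate}

Each $z\in L^2_{\mathcal F}(\tau,T)$ has a chaos expansion
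$$
z(t)=\sum_{n\ge0}\int_{0<t_1<\dots<t_n<t}z_n(t;t_1,\dots,t_n)\cdot dW(t_1)\otimes\cdots\otimes dW(t_n).
$$
The map from $z$ to its kernels is unitary, and $\Pi_j$ multiplies $z_n$ by $E_j(t_1)\otimes\cdots\otimes E_j(t_n)$; see \cite[Chapters 4 and 7]{Janson}. We call the number of the times $t_1,\dots,t_n$ which exceed the initial time the {\it degree}. By telescoping,
\begin{equation}\label{deg}
\|\Pi_j-\Pi_j^0\|\le n\delta\quad\text{on the elements of $\mathcal H^\sigma$ of degree at most $n$.}
\end{equation}
So $\Pi_j\to\Pi_j^0$ strongly as $\delta\to0$. Moreover, $L^2_{\mathcal F}(\tau,T)=L^2(\mathcal F_\tau)\otimes\mathcal H^\tau$, and
\begin{equation}\label{hist}
M^\tau_{\bE}=M^\tau[\mathbf h,\bE],\qquad\text{where }\mathbf h=\big(\E[\,\cdot\,|\mathcal G^j_\tau]\big)_j\text{ on }L^2(\mathcal F_\tau).
\end{equation}
If $\bE$ is time-independent and $\tau>0$, then $\mathbf h$ is the direct sum of infinitely many copies of each $\bE^{\otimes n}$.

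Write $\mathbf B_iz=\sum_j\mathbf B_{ij}z_j$. The process $X$ in (\ref{K}) equals $\sum_{h\ge0}X^{(h)}$, where all terms start from zero, $X^{(-1)}=0$, and
$$
dX^{(h)}=\big(A_0X^{(h)}+\one_{h=0}\mathbf B_0z\big)dt+\sum_{i=1}^d\big(A_iX^{(h-1)}+\one_{h=1}\mathbf B_iz\big)dW_i .
$$
The map $z\mapsto X^{(h)}$ raises the degree by exactly $h$. By induction, $\sup_t\E|X^{(h)}(t)|^2\le C^{h+1}\|z\|^2/h!$. The same holds for $\tilde X$. Therefore
\begin{equation}\label{band}
\mathcal K=\sum_{h\in\mathbb Z}\mathcal K^{(h)},\qquad \mathcal K^{(h)}\text{ shifts the degree by }h,\qquad\sum_h(1+|h|)\|\mathcal K^{(h)}\|\le C .
\end{equation}

\begin{proof}[Proof of Lemma \ref{L1}]
Take $\xi=0$, $u_L=0$ and arbitrary $r_f$ in (\ref{fol}). Definition \ref{def}(i) then shows that $F$ is invertible with $\|F^{-1}\|\le\kappa$. Next take $\xi=0$, $r_f=0$ and arbitrary $r_l$ in (\ref{lead}). Part (ii) gives $\|H^{-1}\|\le\kappa$. Conversely, uniform bounds on $F^{-1}$ and $H^{-1}$ give (i) and (ii) with a common constant, by (\ref{fol}) and (\ref{lead}).

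The operator (\ref{M}) is the direct sum of its restriction to the admissible processes and of $\mathbf R\ge c_0I$ on their orthogonal complement. For the followers' system the restriction is $F$. For the leaders' system, its block in the variables $(u_F,v)$ is triangular with diagonal $F,F^*,\dots,F^*$. When $F$ is invertible, the Schur complement of this block is $H$, by the derivation of (\ref{ext}). So, given a uniform bound on $F^{-1}$, the whole operator has a uniformly bounded inverse if and only if $H$ does.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
The operator $M^\tau[\bp]$ equals $\mathbf R$ on the orthogonal complement of the processes which depend only on $W_1,\dots,W_d$. So we may assume that $D=d$. Let $\Delta_S$ be the projection onto the closed span of the iterated integrals after time $\tau$ whose set of integrators is exactly $\{W_i:i\in S\}$. These projections preserve adaptedness, and $\Pi_j^0=\sum_{S\subset I_j}\Delta_S$.

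For a family of matrices indexed by $S$, we drop the index to denote the associated operator. For example, $\mathsf B_i=\sum_S\mathsf B_i^S\Delta_S$ and $P=\sum_SP_S\Delta_S$. We also put $P^i=\sum_SP_{S\cup\{i\}}\Delta_S$. Sums over $i$ run from $1$ to $d$. By It\^o's formula,
\begin{equation}\label{res}
M^\tau[\bp]z=\mathbf Rz+\mathsf C_0^*Y+\sum_i\mathsf C_i^*Z_i,
\end{equation}
where
\begin{equation}\label{fb}
\left\{\begin{aligned}
dX&=(A_0X+\mathsf B_0z)dt+\sum_i(A_iX+\mathsf B_iz)dW_i,&X(\tau)&=0,\\
-dY&=\Big(A_0^\top Y+\sum_iA_i^\top Z_i+\mathbf QX\Big)dt-\sum_iZ_idW_i,&Y(T)&=\mathbf GX(T).
\end{aligned}\right.
\end{equation}
Suppose that (\ref{Ric}) is solvable on $[\sigma,T]$, with $\sigma\ge\tau$. Integration against $W_i$ sends the component $S$ to the component $S\cup\{i\}$. Hence, on $[\sigma,T]$,
$$
d(PX)=\big[\dot PX+P(A_0X+\mathsf B_0z)\big]dt+\sum_iP^i(A_iX+\mathsf B_iz)dW_i .
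$$
Put $\phi=Y-PX$ and $\psi_i=Z_i-P^i(A_iX+\mathsf B_iz)$, and let $\eta$ be the right side of (\ref{res}). Substitution of (\ref{Ric}) gives, whatever the initial value of $X$,
\begin{align}
\eta&=\Sigma z+\Psi X+\mathsf C_0^*\phi+\sum_i\mathsf C_i^*\psi_i,\label{dec1}\\
-d\phi&=\Big[A_0^\top\phi+\sum_iA_i^\top\psi_i+\Xi\Sigma^{-1}(\Sigma z+\Psi X)\Big]dt-\sum_i\psi_idW_i,\qquad\phi(T)=0.\label{dec2}
\end{align}
In particular, the feedback $z=-\Sigma^{-1}\Psi X$ yields $Y=PX$ and $\eta=0$ on $[\sigma,T]$. Note also that $(P_{S\cup S'})_S$ solves the Riccati system of $\bp^{S'}$.

{\it Sufficiency.} Let (\ref{Ric}) be solvable, and take $\sigma=\tau$. Use (\ref{dec1}) to eliminate $\Sigma z+\Psi X$ from (\ref{dec2}). We obtain a linear backward equation for $(\phi,\psi)$ which involves only $\eta$. Its coefficients are uniformly bounded operators on $L^2(\Omega)$ which preserve adaptedness. The usual contraction argument gives a unique solution, bounded by $C\|\eta\|$. Solving (\ref{dec1}) for $z$ then turns the first line of (\ref{fb}) into a forward equation of the same kind. Thus $\|z\|\le C\|\eta\|$.

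For any given $\eta$, these steps can be reversed to produce $z$ with $M^\tau[\bp]z=\eta$. So $\nu(M^\tau[\bp])\ge1/C$ for all $\tau$. The same applies to each $\bp^{S'}$, and hence $\sfm(\bp)>0$.

{\it Necessity.} Let $c=\sfm(\bp)>0$, and take the coefficients to be left-continuous. Suppose that (\ref{Ric}) is solvable on $[\sigma,T]$, where $\sigma=T$ is allowed. We claim that
\begin{equation}\label{apr}
|P_S(\sigma)|\le C,\qquad\text{and}\qquad|\Sigma_S(\sigma)\zeta|\ge c|\zeta|\ \text{ for all $\zeta$ if }\sigma>0,
\end{equation}
with $C$ independent of $\sigma$. Replacing $\bp$ by $\bp^S$, we need only treat $S=\emptyset$.

The first bound is clear if $\sigma=T$. Otherwise take $\tau=\sigma$, start $X$ from a deterministic vector $\zeta$, and use the feedback. Since $\eta=0$, linearity and the standard estimates for (\ref{fb}) give $\|M^\sigma[\bp]z\|\le C|\zeta|$. So $\|z\|\le C|\zeta|$, and $|P_\emptyset(\sigma)\zeta|=|Y(\sigma)|\le C|\zeta|$.

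For the second bound take $\tau=\sigma-h$ and $X(\tau)=0$. Let $z=h^{-1/2}\zeta$ on $[\tau,\sigma]$, and use the feedback afterwards. As $h\downarrow0$, in $L^2(\Omega)$,
$$
X(\sigma)=\sum_i\mathsf B_i^\emptyset(\sigma)\zeta\,\frac{W_i(\sigma)-W_i(\tau)}{\sqrt h}+o(1),\qquad Y(\sigma)=P(\sigma)X(\sigma).
$$
On $[\tau,\sigma]$, the quantities $\sup_t\E|X|^2$, $\sup_t\E|Y|^2$ and $\E\int|Z|^2dt$ stay bounded. The integral of the drift of $Y$ over this interval is therefore $O(\sqrt h)$ in $L^2(\Omega)$. Since $Y(\tau)$ is deterministic, the It\^o isometry gives
$$
Z_i=h^{-1/2}P_{\{i\}}(\sigma)\mathsf B_i^\emptyset(\sigma)\zeta+o(1)\quad\text{in }L^2([\tau,\sigma]\times\Omega).
$$
By (\ref{res}), $M^\tau[\bp]z=h^{-1/2}\one_{[\tau,\sigma]}\Sigma_\emptyset(\sigma)\zeta+o(1)$. As $\|z\|\ge|\zeta|$, this proves (\ref{apr}).

By the second bound and the Picard-Lindel\"of theorem, a solution on $[\sigma,T]$ with $\sigma>0$ extends uniquely to the left. By both bounds, $P_S$, $\Sigma_S^{-1}$ and $\dot P_S$ are bounded on the maximal interval of existence. This interval is therefore closed, and equals $[0,T]$.
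\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
Let $c$ be the infimum in the statement, and let $M=M^\tau_{\bE}$. We bound $\|Mz\|$ from below. The argument for $M^*$ is the same.

{\it Step 1: Freezing the early integration times.} Fix $m\ge0$, and consider processes all of whose components have degree at least $m$. In each kernel, freeze the times before $\tau$ and the first $m$ times after $\tau$. Call this list $\mathbf t=(t_1,\dots,t_n)$. Let $\sigma=t_n$ if $m\ge1$, and $\sigma=\tau$ if $m=0$. As functions of the remaining variables, the kernels define an element $z^{\mathbf t}$ of $(\mathbb R^D)^{\otimes n}\otimes\mathcal H^\sigma$. We have $\|z\|^2=\int\|z^{\mathbf t}\|^2d\mathbf t$, where the integral includes a sum over $n$.

In terms of kernels, the equation for $X$ reads $\partial_tX_k=A_0X_k+\mathbf B_0z_k$. A kernel of degree zero vanishes at $t=\tau$. The others start from
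$$
X_k(t_k;t_1,\dots,t_k)=\sum_{i=1}^d\big(A_iX_{k-1}+\mathbf B_iz_{k-1}\big)(t_k;t_1,\dots,t_{k-1})\otimes e_i .
$$
Thus the kernels of $X$ of degree less than $m$ vanish, those of degree $m$ start from zero at time $\sigma$, and the frozen variables are only parameters. It follows that $X^{\mathbf t}$ is the state produced by $z^{\mathbf t}$ from time $\sigma$. The same is true of $\tilde X$. Also, $\Pi_j$ acts on $z_j^{\mathbf t}$ as $p_j(\mathbf t)\otimes\Pi_j$, where $\bp(\mathbf t)=\bE(t_1)\otimes\cdots\otimes\bE(t_n)$.

By (\ref{K}), the compression of $M$ to degrees at least $m$ is the direct integral of the operators $M^\sigma[\bp(\mathbf t),\bE]$. Hence
$$
\|Mz\|^2\ge\int\big\|M^\sigma[\bp(\mathbf t),\bE]z^{\mathbf t}\big\|^2d\mathbf t .
$$

{\it Step 2: A window of degrees.} Let $\ell\ge1$ be an integer, and suppose that the degrees of $z$ lie in $[m,m+2\ell]$. Then $z^{\mathbf t}$ has degree at most $2\ell$. By (\ref{deg}) and (\ref{band}),
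$$
\big\|\big(M^\sigma[\bp(\mathbf t),\bE]-M^\sigma[\bp(\mathbf t)]\big)z^{\mathbf t}\big\|\le\sum_h(4\ell+|h|)\delta\|\mathcal K^{(h)}\|\,\|z^{\mathbf t}\|\le C\ell\delta\|z^{\mathbf t}\| .
$$
So $\|Mz\|\ge(c-C\ell\delta)\|z\|$, whatever the value of $m$.

{\it Step 3: Gluing the windows.} For $b=0,1,2,\dots$ and $s\ge0$, let $\varphi_b(s)=\cos\big(\frac\pi2(s/\ell-b)\big)$ if $|s/\ell-b|\le1$, and $\varphi_b(s)=0$ otherwise. The curve $s\mapsto(\varphi_b(s))_b$ lies on the unit sphere of the space of square summable sequences and has speed $\pi/(2\ell)$. Let $\mathbf n$ be multiplication by the degree. Then $\Phi z=(\varphi_b(\mathbf n)z)_b$ is an isometry. Since different degrees are orthogonal, (\ref{band}) gives
$$
\|\Phi M-(I\otimes M)\Phi\|\le\sum_h\frac{\pi|h|}{2\ell}\|\mathcal K^{(h)}\|\le\frac C\ell .
$$
Step 2 applies to each $\varphi_b(\mathbf n)z$. Therefore, for every $z$,
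$$
\|Mz\|=\|\Phi Mz\|\ge(c-C\ell\delta-C/\ell)\|z\| .
$$
Take $\ell=\lceil\delta^{-1/2}\rceil$, or let $\ell\to\infty$ if $\delta=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L4}]
{\it Step 1: Passing to Fock space.} Let $\fh$ be the space of complex $D\times D$ matrices, with the Hilbert-Schmidt inner product, linear in the second argument. Each $E_j$ acts on $\fh$ by left multiplication as an orthogonal projection. Let $\Gamma(\fh)=\bigoplus_n\mathrm{Sym}^n\fh$ and $\Gamma(E)=\bigoplus_nE^{\otimes n}$.

The space $\mathrm{Sym}^n\fh$ is spanned by the tensors $a^{\otimes n}$. So it is a $*$-algebra of operators on $(\mathbb C^D)^{\otimes n}$, and $\Gamma(E_j)$ acts on it as left multiplication by $E_j^{\otimes n}$. The left regular representation of a finite-dimensional $C^*$-algebra contains every irreducible representation. Hence $\bE^{\otimes n}$ is a direct summand of a multiple of $\Gamma(\bE):=(\Gamma(E_j))_j$. By (F1), it suffices to bound $\sfm(\Gamma(\bE))$.

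We recall some standard facts; see \cite[Chapter 1]{Folland}. The coherent vectors $k_x=e^{-|x|^2/2}\bigoplus_nx^{\otimes n}/\sqrt{n!}$ satisfy
$$
\langle k_x,k_y\rangle=\exp\big(\langle x,y\rangle-\tfrac12|x|^2-\tfrac12|y|^2\big).
$$
The map $\psi\mapsto\langle k_{\cdot},\psi\rangle$ embeds $\Gamma(\fh)$ isometrically in $L^2(\fh)$, for a suitably normalized Lebesgue measure. The formula $\mathsf U_ak_x=e^{-\mathrm i\operatorname{Im}\langle a,x\rangle}k_{x+a}$ defines a unitary operator.

Put $\Gamma(E,a)=\mathsf U_a\Gamma(E)\mathsf U_a^*$ and $E^\perp=I-E$. On $\Gamma(\fh)=\Gamma(E\fh)\otimes\Gamma(E^\perp\fh)$, this is the identity tensored with the projection onto $k_{E^\perp a}$. In particular,
\begin{equation}\label{lip}
\|\Gamma(E,a)-\Gamma(E,b)\|\le|E^\perp(a-b)| .
\end{equation}
Extended by zero to $L^2(\fh)$, the projection $\Gamma(E,a)$ has the integral kernel
\begin{equation}\label{ker}
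\beta_{E,a}(x,y)=e^{\mathrm i\operatorname{Im}\langle a,y-x\rangle}\exp\big(\langle x-a,E(y-a)\rangle-\tfrac12|x-a|^2-\tfrac12|y-a|^2\big).
\end{equation}
Its modulus is $\exp\big(-\frac12|E(x-y)|^2-\frac12|E^\perp(x-a)|^2-\frac12|E^\perp(y-a)|^2\big)$. Thus
\begin{equation}\label{kerb}
|\beta_{E,a}(x,y)|\le\min\big\{e^{-|x-y|^2/4},\ e^{-|E^\perp(y-a)|^2/2}\big\}.
\end{equation}

{\it Step 2: The family $\mathfrak P$ in Fock space.} Let $S$, $a_{ij}$ and $\bp$ be as in (\ref{fam}). Let $a_j\in\fh$ have rows $a_{1j},\dots,a_{Dj}$, and put
\begin{equation}\label{model}
\bq=\big(\one_{S\subset I_j}\Gamma(E_j^0,a_j)\big)_j .
\end{equation}
Splitting $\fh$ into rows gives $\Gamma(\fh)=\bigotimes_{i=1}^D\Gamma(\mathbb C^D)$. The $i$th factor of $\Gamma(E_j^0,a_j)$ is $I$ if $i\in I_j$, and is the projection onto $k_{a_{ij}}$ otherwise.

In the $i$th factor, choose an $N$-dimensional subspace $K_i$ containing $k_{a_{i1}},\dots,k_{a_{iN}}$. On $K_i$ these projections are jointly unitarily equivalent to the $p_{ij}$. On the infinite-dimensional space $K_i^\perp$ they equal $\one_{i\in I_j}I$. Selecting $K_i^\perp$ for $i\in S'$ and $K_i$ for $i\notin S'$ therefore gives a multiple of $\bp^{S'}$. We conclude that
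\begin{equation}\label{sum}
\bq\text{ is a direct sum of copies of the }\bp^{S'},\ S'\subset\{1,\dots,D\},\text{ and each of them occurs.}
\end{equation}
Here $\bp^{S'}=0$ unless $S'\subset\{1,\dots,d\}$. Hence $\sfm(\bq)\ge\min\{c_0,\sfm(\bp)\}$.

{\it Step 3: Locally, a small rotation is a translation.} Fix $\ell\ge1$. For $w\in\fh$ put
$$
\mathcal J(w)=\{j:|E_j^\perp w|\le4\ell\},\qquad S(w)=\bigcap_{j\in\mathcal J(w)}I_j,\qquad q_j^w=\one_{S(w)\subset I_j}\Gamma(E_j^0,E_jw).
$$
If $\mathcal J(w)$ is empty, let all $q_j^w$ be zero. Let $\beta_j$ and $\beta_j^w$ be the kernels of $\Gamma(E_j)$ and $q_j^w$. Note that $\Gamma(E_j)=\Gamma(E_j,E_jw)$. We compare the two kernels when $|y-w|\le\ell$.

If $j\in\mathcal J(w)$, then $S(w)\subset I_j$ and $|y-E_jw|\le5\ell$. Use (\ref{ker}) with $a=E_jw$, together with the inequality $|e^s-e^t|\le|s-t|\max\{|e^s|,|e^t|\}$. This gives
$$
|\beta_j-\beta_j^w|(x,y)\le5\ell\delta\,(5\ell+|x-y|)\,e^{-|x-y|^2/4}.
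$$
If $j\notin\mathcal J(w)$, then $|E_j^\perp y|\ge\ell$. Also $|(E_j^0)^\perp(w-E_jw)|\ge(1-\delta)4\ell\ge2\ell$, so $|(E_j^0)^\perp(y-E_jw)|\ge\ell$. By (\ref{kerb}), both kernels are then at most $e^{-\ell^2/4}e^{-|x-y|^2/8}$ in modulus.

By rescaling a fixed smooth function, choose $\varphi$ supported in the ball of radius $\ell$, with $\|\varphi\|=1$ and $\|\varphi(x-\cdot)-\varphi(y-\cdot)\|\le C|x-y|/\ell$. Define an isometry $V:L^2(\fh)\to L^2(\fh\times\fh)$ by $(V\psi)(w,x)=\varphi(x-w)\psi(x)$. The operator $V\Gamma(E_j)-\big(\int^\oplus q_j^wdw\big)V$ has the kernel
$$
\big[\varphi(x-w)-\varphi(y-w)\big]\beta_j(x,y)+\varphi(y-w)\big[\beta_j-\beta_j^w\big](x,y).
$$
By the preceding estimates, its norm in $L^2(dw)$ is at most $C(\ell^{-1}+\delta\ell^2)e^{-|x-y|^2/8}$. The inequalities of Minkowski and Young give
\begin{equation}\label{int}
\Big\|V\Gamma(E_j)-\Big(\int^\oplus q_j^w\,dw\Big)V\Big\|\le C(\ell^{-1}+\delta\ell^2).
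\end{equation}

{\it Step 4: The translations have the required form.} Let $\mathcal J(w)\ne\emptyset$ and $S=S(w)$. Let $\mathcal V\subset\mathbb C^D$ be the real span of the rows of $w$ with index in $S$. Project each row of $w$ onto $\mathcal V$, orthogonally for the real inner product. Call the result $w'$, and put $w''=w-w'$. Both depend measurably on $w$.

This operation commutes with left multiplication by real matrices. So $|E_j^\perp w''|\le4\ell$ for $j\in\mathcal J(w)$. The rows of $w''$ with index in $S$ vanish, and every other index lies outside $I_j$ for some $j\in\mathcal J(w)$. Hence
$$
|w''|\le\sum_{j\in\mathcal J(w)}|(E_j^0)^\perp w''|\le N(4\ell+\delta|w''|),
$$
which gives $|w''|\le8N\ell$. By (\ref{lip}), for every $j$,
$$
\|\Gamma(E_j^0,E_jw)-\Gamma(E_j^0,E_jw')\|\le|(E_j^0)^\perp E_jw''|\le8N\ell\delta .
$$
The rows of $E_jw'$ lie in $\mathcal V$, whose real dimension is at most $|S|$. So replacing $E_jw$ by $E_jw'$ in $q_j^w$ yields a configuration of the form (\ref{model}), and (\ref{int}) remains true.

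Extension by zero to $L^2(\fh)$ only adds a zero configuration. By (F1), (F2) and Step 2,
$$
\sfm(\Gamma(\bE))\ge\min\Big\{c_0,\inf_{\mathfrak P}\sfm\Big\}-C(\ell^{-1}+\delta\ell^2).
$$
Take $\ell=\delta^{-1/3}$, or let $\ell\to\infty$ if $\delta=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{L1}, we may treat the two systems separately.

{\it Sufficiency.} By Lemma \ref{L2}, the continuous function $\sfm$ is positive on the compact set $\mathfrak P$. So its infimum is positive. Lemmas \ref{L3} and \ref{L4} now bound $\mu(\bE)$ away from zero for all time-independent $\bE$ with small $\delta$.

{\it Necessity.} Suppose that $\mu(\bE)\ge c>0$ for all such $\bE$. Let $S$, $a_{ij}$ and $\bp$ be as in (\ref{fam}). Choose $w\in\fh$ whose rows are nonzero exactly for the indices in $S$, and whose rows have a real span containing all $a_{ij}$.

Suppose that $S\subset I_j$. Choose a real matrix $O_j$, supported in the rows outside $I_j$ and the columns in $S$, such that the $i$th row of $O_jw$ is $a_{ij}$ for $i\notin I_j$. Let $E_j^\varepsilon$ be the projection onto the range of $E_j^0+\varepsilon O_j$. This range is a graph over the range of $E_j^0$, so $E_j^\varepsilon\to E_j^0$ as $\varepsilon\to0$. Since $w/\varepsilon+O_jw\in E_j^\varepsilon\fh$,
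$$
\mathsf U_{w/\varepsilon}^*\Gamma(E_j^\varepsilon)\mathsf U_{w/\varepsilon}=\Gamma(E_j^\varepsilon,O_jw)\longrightarrow\Gamma(E_j^0,a_j)\quad\text{strongly.}
$$
If $S\not\subset I_j$, let $E_j^\varepsilon=E_j^0$. Then $(E_j^0)^\perp w\ne0$, and the left side tends strongly to zero, because $k_b\to0$ weakly as $|b|\to\infty$. Thus a unitary conjugate of $\Gamma(\bE^\varepsilon)$ converges strongly to the configuration $\bq$ of (\ref{model}).

Let $\tau>0$. The space $\mathrm{Sym}^n\fh$ is a reducing subspace of $\fh^{\otimes n}$, on which the projections form a multiple of $(\bE^\varepsilon)^{\otimes n}$. So $\Gamma(\bE^\varepsilon)$ is a direct summand of the configuration $\mathbf h$ in (\ref{hist}). By (F1), $\nu(M^\tau[\Gamma(\bE^\varepsilon),\bE^\varepsilon])\ge c$. By (\ref{deg}) and (F3), $\nu(M^\tau[\bq])\ge c$. Now (\ref{sum}) and (F4) give $\sfm(\bp)\ge c$. By continuity this holds on all of $\mathfrak P$, and Lemma \ref{L2} gives solvability.

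{\it Proof of (\ref{rate}).} The equilibrium and its multipliers form the solution $z^{\bE}$ of $M^0_{\bE}z^{\bE}=-\Pi\eta$ for the leaders' system. Here $\Pi=\operatorname{diag}(\Pi_j)$, and $\eta$ is defined by the right side of (\ref{K}) with $X=(x^\circ,0)$. The part of $x^\circ$ of degree $h$ has norm at most $C^{h+1}|x_0|/\sqrt{h!}$, and the adjoint of $\tilde z\mapsto\tilde X$ does not raise the degree. So $\|\eta\|+\|\mathbf n\eta\|\le C|x_0|$.

Write $z^0=z^{\bE^0}$ and $M=M^0_{\bE^0}$. By (\ref{band}), the commutators of $\mathbf n_k=\min(\mathbf n,k)$ with $\mathcal K$ and $M$ are bounded uniformly in $k$. Let $k\to\infty$ in
$$
\mathbf n_kz^0=-M^{-1}\big(\mathbf n_k\Pi^0\eta+[\mathbf n_k,M]z^0\big).
$$
We obtain $\|\mathbf nz^0\|\le C|x_0|$, and then $\|\mathbf n\mathcal Kz^0\|\le C|x_0|$. Finally,
$$
M^0_{\bE}(z^0-z^{\bE})=\Pi\mathcal K(\Pi-\Pi^0)z^0+(\Pi-\Pi^0)(\mathcal Kz^0+\eta).
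$$
By (\ref{deg}), the right side has norm at most $C\delta|x_0|$. Since $\mu(\bE)$ is bounded away from zero, (\ref{rate}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
{\it Sufficiency.} For grouped $\bE$, each product in Lemma \ref{L3} is a pair of projections on a finite-dimensional space. By the theorem on two subspaces \cite{Halmos}, such a pair is unitarily equivalent to a direct sum of one-dimensional pairs and of pairs $\bp_\theta$ with $0<\theta<1$. Each one-dimensional pair is a summand of $\bp_0$ or $\bp_1$. Thus
$$
\mu(\bE)\ge\min_{\theta\in[0,1]}\sfm(\bp_\theta)-C\delta^{1/2}.
$$
The minimum is positive by Lemma \ref{L2}. The proof of (\ref{rate}) is unchanged.

{\it Necessity.} Take $s\in I_F\cap I_L$. Let $\bE^\varepsilon$ be the system in which the followers observe $W_s+\varepsilon W_{d+1}$ in place of $W_s$. By robustness, $\mu(\bE^\varepsilon)\ge c>0$ for small $\varepsilon$. On the plane spanned by $e_s$ and $e_{d+1}$, the two projections form $\bp_\rho$, with $\rho=(1+\varepsilon^2)^{-1/2}$. So for $\tau>0$, the configuration $\mathbf h$ contains $\bp_{\rho^n}$ for every $n\ge1$.

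Let $\varepsilon\to0$ and choose $n$ so that $\rho^n\to\theta$. By (F3) and (F4), $\nu(M^\tau[\bp_\theta])\ge c$ for all $\tau$ and $\theta$. Each $\bp_\theta^S$ is either $\bp_\theta$ or a sum of one-dimensional pairs. Hence $\sfm(\bp_\theta)\ge c$, and Lemma \ref{L2} applies.

For the last assertion, let $\theta$ be a value at which solvability on $[\tau,T]$ fails. Use $\bE^\varepsilon$ on $[0,\tau/2]$ and $\bE^0$ afterwards. For every initial time $\sigma\ge\tau$, (\ref{hist}) reads $M^\sigma_{\bE}=M^\sigma[\mathbf h]$, and $\mathbf h$ contains every $\bp^S_{\rho^n}$. If $\theta>0$, take $\rho=\theta^{1/n}$ with $n$ large. If $\theta=0$, take any $\rho<1$ close to $1$ and let $n\to\infty$. In either case, well-posedness would bound $\nu(M^\sigma[\bp_\theta^S])$ away from zero for $\sigma\ge\tau$. This contradicts Lemma \ref{L2} applied on $[\tau,T]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ex}]
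The two followers have the same state weights. So $F$ is self-adjoint and $F\ge2I$ under every observation system. Put
$$
U=\int_1^2(u_1+u_2)dt,\qquad U_3=\int_3^4u_3dt,\qquad U_4=\int_5^6u_4dt .
$$

(a) We must bound $H^{-1}$. The controls act only after the noise in the state has stopped, so each $L_j$ is a deterministic integral operator. Consider the chaos kernel of the controls for a fixed list of times and integrators. Let $S$ be the set of indices of these integrators, and let $\sigma$ be the largest of these times and $\tau$. The operators $F$ and $H$ act on each such kernel separately. They act as the operators of the deterministic game on $[\sigma,6]$ among the players with $S\subset I_j$. It suffices to bound $H^{-1}$ uniformly in these deterministic games.

Let $c\in[0,1]$ be half the number of participating followers times the length of $[1,2]\cap[\sigma,6]$. With zero data, (\ref{fol}) gives $U=-c(9U+9U_3+U_4)$. That is,
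$$
U=-aU_3-bU_4,\qquad a=\frac{9c}{1+9c}\in[0,0.9],\qquad b=\frac a9 .
$$
Hence $(Hu)_l$ equals $u_l+\Lambda_{l3}U_3+\Lambda_{l4}U_4$ on the interval where leader $l$ acts, and equals $u_l$ elsewhere. Here
$$
\Lambda=\begin{pmatrix}(1-a)^2&(1-a)(1-b)\\100ab&100b^2\end{pmatrix}.
$$
Integration reduces the inversion of $H$ to that of $I+\operatorname{diag}(\ell_3,\ell_4)\Lambda$. The number $\ell_l\in[0,1]$ is the remaining length of the interval of leader $l$, and is zero if that leader does not participate.

If $\sigma\ge2$, then $a=b=0$. In this case, and also when $\ell_3\ell_4=0$, the determinant is at least $1$. Otherwise $\ell_3=\ell_4=1$, and the determinant is
$$
\big(1+(1-a)^2\big)\Big(1+\frac{100}{81}a^2\Big)-\frac{100}9a^2(1-a)\Big(1-\frac a9\Big).
$$
The first term is at least $(1+(1-a)^2)(1+a^2)=1+(1-a+a^2)^2\ge25/16=1.5625$. The subtracted term is at most $100/72$ for $a\le1/2$, and at most $\frac{100}9\cdot\frac4{27}\cdot\frac{17}{18}<1.56$ for $a\ge1/2$. So the determinant is at least $1/400$, and (a) follows.

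(b) Suppose that an equilibrium exists. Let $\pi_F$ and $\pi_L$ be the conditional expectations given the followers' and the leaders' information at time $1$. Let $\Theta=\pi_L\pi_F$, acting on the range of $\pi_L$. This range contains $\xi:=x(1)=x_0e^{W_3(1)-1/2}$. A bar will denote $\E[\,\cdot\,|\mathcal F_1]$. Composed with a player's conditional expectation at a time $t\ge1$, this operation gives that player's conditional expectation at time $1$.

By (\ref{fol}), $2u_f(t)=-\E[8x(4)+x(6)|\mathcal G^f_t]$ on $[1,2]$. Therefore
$$
\bar U=-\pi_F\big(0.9(\xi+\bar U_3)+0.1\bar U_4\big).
$$
Let $\eta$ be in the range of $\pi_L$. If leader $3$ adds $\eta\one_{[3,4]}$ to her control, the followers' reply changes $U$ by $-0.9\pi_F\eta$. If leader $4$ adds $\eta\one_{[5,6]}$, it changes $U$ by $-0.1\pi_F\eta$. The first-order conditions for these deviations are
$$
\bar U_3+\pi_L(I-0.9\pi_F)(\xi+\bar U+\bar U_3+\bar U_4)=0,\qquad\bar U_4-10\pi_L\pi_F(\xi+\bar U)=0 .
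$$
Substituting $\bar U$, we obtain
$$
\left\{\begin{aligned}
(2-0.99\Theta)\bar U_3+(1-0.91\Theta)\bar U_4&=-(1-0.99\Theta)\xi,\\
9\Theta\bar U_3+(1+\Theta)\bar U_4&=\Theta\xi .
\end{aligned}\right.
$$
Elimination of $\bar U_3$ gives
\begin{equation}\label{chi}
\chi(\Theta)\bar U_4=\Theta(11-9.9\Theta)\xi,\qquad\chi(\vartheta):=2-7.99\vartheta+7.2\vartheta^2 .
\end{equation}
Since $\chi(0)>0>\chi(1/2)$, the polynomial $\chi$ has a root $\vartheta_*\in(0,1/2)$.

Consider the $n$-fold iterated integrals against $W_3$ alone. The kernel of $\xi$ is the constant $x_0$, and $\Theta$ acts on these kernels as multiplication by
$$
\vartheta_n(\mathbf t)=\prod_{k=1}^n\big(1+\varepsilon^2\gamma(t_k)^2\big)^{-1}.
$$
For fixed $n$, the kernel of the right side of (\ref{chi}) is bounded away from zero. Since $\bar U_4\in L^2$ and $\vartheta_n$ is symmetric, it follows that
\begin{equation}\label{L2c}
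1/\chi(\vartheta_n)\in L^2([0,1]^n)\qquad\text{for every }n\ge1 .
\end{equation}
If $\gamma\equiv1$, this fails for $\varepsilon_n=(\vartheta_*^{-1/n}-1)^{1/2}$.

Now let $\gamma$ have minimum $\gamma_-$ and maximum $\gamma_+>\gamma_-$ on $[0,1]$. The real numbers $n$ such that
$$
n\log(1+\varepsilon^2\gamma_-^2)<\log(1/\vartheta_*)<n\log(1+\varepsilon^2\gamma_+^2)
$$
form an interval. Its length tends to infinity as $\varepsilon\to0$, and it is unbounded for every $\varepsilon>0$ if $\gamma_-=0$. Choose an integer $n$ in it. Then $\vartheta_n>\vartheta_*$ on some open ball in the cube, and $\vartheta_n<\vartheta_*$ on a translate of that ball in the cube.

Each of the parallel segments joining corresponding points of the two balls contains a zero of the Lipschitz function $\chi(\vartheta_n)$. So $\chi(\vartheta_n)^{-2}$ has infinite integral along each segment. By Fubini's theorem, this contradicts (\ref{L2c}).
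\end{proof}

\end{document}
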